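\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bH}{\mathbb H}
\newcommand{\bN}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\LL}{{\rm L}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\HS}{{\rm HS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Gaussian symmetric matrices on Clifford algebras\\ with fractional spectral exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
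\maketitle

\begin{abstract}
We study real symmetric matrices with jointly Gaussian entries whose spectrum consists of $n$ eigenvalues of equal multiplicity, with joint density $C\prod_{i<j}|\lambda_i-\lambda_j|^\beta e^{-\sum\lambda_i^2/2}$. The Clifford ensembles of Bakry and Zani give $\beta=1,2,4$. We show that $\beta$ need not be an integer. For $n=3$, such a matrix exists if and only if $3\beta$ is an integer, and we construct it on a Clifford algebra. For $n=4$, we obtain $\beta=1/2$ from a real $4\times4$ matrix. In general $\beta n(n-1)/2$ must be an integer, and this condition is sufficient exactly when $n\le3$. Finally, if $\beta$ occurs for infinitely many $n$ with a fixed multiplicity, then $4/\beta$ is an integer.
\end{abstract}

\section{Introduction}

For $n\ge2$ and $\beta>0$, let $\nu_{n,\beta}$ be the probability measure on the Weyl chamber $\{\lambda_1>\dots>\lambda_n\}$ with density
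\[
C\,\Delta(\lambda)^\beta e^{-\frac12\sum_i\lambda_i^2},\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j| .
\]
For $\beta=1,2,4$, it is the law of the spectrum of the Gaussian real symmetric, Hermitian and quaternionic matrices, which correspond to the three symmetry classes of Dyson \cite{Dyson}. Bakry and Zani \cite{BZ} considered symmetric matrices on a standard Clifford algebra with $p$ generators. They proved that the multiplicity of the eigenvalues becomes arbitrarily large with $p$, while the exponent, on each simple component of the algebra, stays equal to $1$, $2$ or $4$, as dictated by Bott periodicity. This leaves open the question of which exponents a Gaussian matrix can produce.

The octonions give $\beta=8$ for $n=2$, see Li \cite{Li} and Forrester \cite{ForOct}. They also give $\beta=8$ for $n=3$, if eigenvalues are understood in the sense of the exceptional Jordan algebra \cite{ForOct}. For arbitrary $\beta$, Dumitriu and Edelman \cite{DE} constructed tridiagonal matrices whose off-diagonal entries are $\chi$ variables with $\beta,2\beta,\dots,(n-1)\beta$ degrees of freedom. For integer $\beta$ these are norms of Gaussian vectors, and their matrix is easily rewritten with Gaussian entries (Remark~\ref{rmk.integer}). For non-integer $\beta$, all the constructions that we know of leave the Gaussian class. Besides \cite{DE}, they use nonlinear matrix diffusions \cite{ABG,HP,HIM}, non-Gaussian densities in size $2$ \cite{VM}, or nonlinear relations between the entries in size $3$ \cite{Corr}. This agrees with the usual reading of $\beta$ as the number of real Gaussian variables in an off-diagonal entry.

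The purpose of this paper is to show that fractional exponents do occur for Gaussian matrices. We allow any Gaussian law on symmetric matrices, and any common multiplicity of the $n$ eigenvalues. A dimension count shows that $\beta n(n-1)/2$ must be an integer. For $n=3$, we prove that this is the only restriction: each of the values $\beta=\frac13,\frac23,1,\frac43,\dots$ is obtained from a $3\times3$ matrix on a Clifford algebra. The first one comes from an ordinary complex Hermitian $3\times3$ matrix. For $n=4$, we obtain $\beta=\frac12$ from a real symmetric $4\times 4$ matrix, with simple spectrum. To our knowledge, these are the first Gaussian matrices with spectral law $\nu_{n,\beta}$ for a non-integer $\beta$.

We then prove restrictions on such matrices. One always has $\beta\ge1/(2n-3)$, so the dimension condition is not sufficient for any $n\ge4$. When $\beta$ is not an integer, the associated Laplace operator has no smooth image through the characteristic polynomial, which explains why the method of \cite{BZ} cannot detect these exponents. Last, if $4/\beta$ is not an integer, a given multiplicity is possible for only finitely many $n$. Our list of exponents is complete only for $n\le3$, and we do not know whether a non-integer exponent occurs for some $n\ge5$.

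Section~\ref{sec.models} contains the definitions, the main statement and the dimension count. The matrices of sizes $3$ and $4$ are constructed in Sections~\ref{sec.three} and~\ref{sec.four}. Section~\ref{sec.lower} gives the lower bound on $\beta$, and Section~\ref{sec.laplace} deals with the Laplace operator. In Section~\ref{sec.bounded} we treat large matrices with fixed multiplicity, and we end with a table of the results.

\section{Gaussian matrices and their spectral laws}\label{sec.models}

A random matrix is called Gaussian if its entries are jointly Gaussian, with any mean and any, possibly degenerate, covariance. We write $\bN=\{1,2,\dots\}$.

\begin{definition}
An $(n,\beta)$-model with multiplicity $m$ is a Gaussian real symmetric matrix $M$ of size $N=nm$ such that, almost surely,
\[
\det(X\Id-M)=\prod_{i=1}^n(X-\lambda_i)^m ,
\]
where $(\lambda_1,\dots,\lambda_n)$ has law $\nu_{n,\beta}$.
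\end{definition}

Hermitian matrices are included through their real form, which doubles the multiplicities. The same holds, with the appropriate factor, for symmetric matrices on a Clifford algebra. Our results are collected in the following statement.

\begin{theorem}\label{thm.main}
Let $n\ge2$ and $\beta>0$.
\begin{enumerate}
\item A $(3,\beta)$-model exists if and only if $3\beta\in\bN$. For $\beta=k/3$, there is one with multiplicity $2^{1+\lfloor k/2\rfloor}$.
\item There is a $(4,\frac12)$-model with multiplicity $1$.
\item If an $(n,\beta)$-model exists, then $\beta n(n-1)/2\in\bN$ and $\beta\ge1/(2n-3)$. Models exist for all $\beta$ with $\beta n(n-1)/2\in\bN$ if and only if $n\le3$.
\item If, for fixed $\beta$ and $m$, there are $(n,\beta)$-models with multiplicity $m$ for infinitely many $n$, then $4/\beta\in\bN$ and $m/\beta\in\bN$.
\end{enumerate}
\end{theorem}

For real $N\times N$ matrices, we set
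\[
t(x)=\frac1m\tr(x),\qquad \langle x,y\rangle=t(x^ty),\qquad |x|^2=\langle x,x\rangle ,
\]
and $\|x\|$ denotes the operator norm. We also set
\[
\sigma=1+\frac{\beta(n-1)}2,\qquad d=n\sigma=n+\beta\,\frac{n(n-1)}2 .
\]

\begin{lemma}\label{lem.support}
Let $M$ be an $(n,\beta)$-model with multiplicity $m$. Then $d$ is an integer, and $M$ is the standard Gaussian vector of a $d$-dimensional linear space $V$ of symmetric matrices, with $\Id\in V$. Every $x\in V$ has characteristic polynomial $\prod_i(X-\lambda_i(x))^m$, with $\lambda_1(x)\ge\dots\ge\lambda_n(x)$. In particular $\|x\|\le|x|$. The image of the Lebesgue measure of $V$ under $\lambda$ is $C\Delta(\lambda)^\beta d\lambda$.
\end{lemma}

\begin{proof}
We have $|M|^2=\sum\lambda_i^2$, so $\E e^{-s|M|^2}=(1+2s)^{-d/2}$ by homogeneity of $\Delta$. Choose an orthonormal basis $(A_a)$ of the symmetric matrices which diagonalizes the covariance, so that $M=\sum_a(b_a+\sqrt{c_a}\,g_a)A_a$ with independent standard Gaussian variables $g_a$. Taking the logarithmic derivative of the Laplace transform gives
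\[
\sum_a\Big(\frac{c_a}{1+2sc_a}+\frac{b_a^2}{(1+2sc_a)^2}\Big)=\frac d{1+2s}.
\]
The right-hand side vanishes at infinity and has no double pole, so all the $b_a$ vanish. Comparing the simple poles, we see that $c_a\in\{0,1\}$ and that exactly $d$ of them equal $1$. Let $V$ be the span of the corresponding $A_a$.

The variable $\langle M,\Id\rangle=\sum\lambda_i$ has variance $n=|\Id|^2$. This variance is also the squared norm of the projection of $\Id$ on $V$, whence $\Id\in V$. The form of the characteristic polynomial is a closed condition which holds almost everywhere on $V$, hence everywhere. Finally, the density of $M$ on $V$ is proportional to $e^{-\sum\lambda_i(x)^2/2}$, which gives the last assertion.
\end{proof}

We shall use the general Clifford algebra, in the sense of \cite{BZ}, with a central generator $i$ of square $-1$ and $k$ anticommuting generators $\gamma_1,\dots,\gamma_k$ of square $1$. It acts on $\bC^{q}$, $q=2^{\lfloor k/2\rfloor}$, with the $\gamma_j$ acting as Hermitian matrices. For $y\in\bR^k$, the matrix $\gamma(y)=\sum y_j\gamma_j$ satisfies $\gamma(y)^2=|y|^2\Id$.

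\begin{remark}\label{rmk.integer}
By \cite[Theorem 2.12]{DE}, the symmetric tridiagonal matrix with independent entries, standard Gaussian on the diagonal and $\chi_{j\beta}/\sqrt2$, $j=n-1,\dots,1$, next to it, has spectral law $\nu_{n,\beta}$. If $\beta\in\bN$, replace the diagonal entries by scalar blocks, and $\chi_{j\beta}$ by $\gamma(y^{(j)})$, where $y^{(j)}$ is standard Gaussian in $\bR^{j\beta}\subset\bR^{(n-1)\beta}$. A block diagonal unitary conjugation turns each $\gamma(y^{(j)})$ into $|y^{(j)}|\Id$, so this is an $(n,\beta)$-model. We claim no novelty for this consequence of \cite{DE}. With Lemma~\ref{lem.support}, it shows that the exponents for $n=2$ are the integers.
\end{remark}

\section{Symmetric matrices of size $3$ on Clifford algebras}\label{sec.three}

For $n=3$, the tridiagonal matrix uses two variables $\chi_\beta$ and $\chi_{2\beta}$. The matrix below uses a single Gaussian vector of dimension $3\beta$ instead.

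\begin{proposition}\label{prop.three}
Let $k\in\bN$, and let $g,w_1,w_2,y_1,\dots,y_k$ be independent standard Gaussian variables. Set $w=w_1+iw_2$, $\gamma=\gamma(y)$, $\alpha=e^{i\pi/3}$, and
\[
H=\begin{pmatrix}
0& w+\alpha\gamma&\bar w-\bar\alpha\gamma\\
\bar w+\bar\alpha\gamma&\gamma&\bar w\\
w-\alpha\gamma&w&-\gamma
\end{pmatrix},\qquad M=\frac g{\sqrt3}\,\Id+\frac1{\sqrt6}\,H .
\]
Then the real form of the Hermitian matrix $M$ is a $(3,k/3)$-model with multiplicity $2^{1+\lfloor k/2\rfloor}$.
\end{proposition}

\begin{proof}
Diagonalizing $\gamma$ splits $H$ into $q$ matrices $H_\eta$ of size $3$, in which $\gamma$ is replaced by a number $\eta=\pm|y|$. Let $R=|w|^2+|y|^2$. Then $\tr H_\eta=0$, $\tr H_\eta^2=6R$, and
\begin{align*}
\det H_\eta&=2\re\big(\bar w(w^2-\alpha^2\eta^2)\big)+\eta\big(|w+\alpha\eta|^2-|w-\alpha\eta|^2\big)\\
&=2\re\Big(\bar w\big(|w|^2+(2\alpha-\alpha^2)\eta^2\big)\Big).
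\end{align*}
We have $2\alpha-\alpha^2=1-\zeta$, where $\zeta=(1-\alpha)^2=e^{-2i\pi/3}$. Thus all the $H_\eta$ have the same characteristic polynomial
\[
X^3-3RX-2\re F,\qquad F=\bar w\,(R-\zeta|y|^2).
\]
The eigenvalues of $M$ are therefore
\begin{equation}\label{eq.polar}
\frac g{\sqrt3}+\sqrt{\frac{2R}3}\cos\Big(\theta+\frac{2\pi l}3\Big),\qquad l=0,1,2,
\end{equation}
each with complex multiplicity $q$, where $\theta\in[0,\pi/3]$ is defined by $\cos3\theta=\re Z$ and $Z=F/R^{3/2}$.

Since $\zeta$ is a primitive cube root of unity,
\[
|F|^2=(R-|y|^2)(R^2+R|y|^2+|y|^4)=R^3-|y|^6 .
\]
Hence $1-|Z|^2=b^3$, where $b=|y|^2/R$. The variable $b$ is independent of $R$ and has law ${\rm Beta}(k/2,1)$. So $\mathbb P(b^3\le u)=u^{k/6}$ for $0\le u\le1$. Given $(R,b)$, the argument of $w$ is uniform, and so is the argument of $Z$. It follows that $Z$ is independent of $(g,R)$ and has density $C(1-|z|^2)^{k/6-1}$ on the unit disc. Then $\re Z$ has density $C(1-u^2)^{k/6-1/2}$ on $(-1,1)$, and $\theta$ has density $C(\sin3\theta)^{k/3}$.

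With $r=\sqrt R$, the law of $(g,r,\theta)$ is thus
\[
C\,(r^3\sin3\theta)^{k/3}\,e^{-(g^2+r^2)/2}\;dg\;r\,dr\,d\theta .
\]
By \eqref{eq.polar}, $(g,r,\theta)$ are cylindrical coordinates on the Weyl chamber. In these coordinates, $\sum\lambda_i^2=g^2+r^2$, and $\Delta(\lambda)$ is a constant multiple of $r^3\sin3\theta$. The above law is therefore $\nu_{3,k/3}$.
\end{proof}

Together with Lemma~\ref{lem.support}, this proves point 1 of Theorem~\ref{thm.main}.

\begin{remark}
For $k=1$, $\gamma$ is a real Gaussian variable. Then $M$ is a complex Hermitian $3\times3$ matrix, linear in four Gaussian variables, with exponent $1/3$.
\end{remark}

\section{A real symmetric matrix of size $4$}\label{sec.four}

The next construction uses the two commuting actions of the Clifford algebra $\bH$ on itself.

\begin{proposition}\label{prop.four}
Let $g,x,w_1,w_2,y_1,y_2,y_3$ be independent standard Gaussian variables. The eigenvalues of
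\[
M=\frac12\begin{pmatrix}
g+y_3+\sqrt2w_1&-y_2&y_1-x&\sqrt2w_2\\
-y_2&g-y_3&0&y_1+x\\
y_1-x&0&g-y_3&y_2\\
\sqrt2w_2&y_1+x&y_2&g+y_3-\sqrt2w_1
\end{pmatrix}
\]
have law $\nu_{4,1/2}$.
\end{proposition}

We first evaluate an integral. The argument is the projective covariance familiar for Coulomb gas integrals \cite{DF}. Other interlacing integrals with fractional exponents may be found in \cite{ForDec}.

\begin{lemma}\label{lem.mobius}
For $s_1>s_2>s_3$,
\[
I(s):=\int_{s_2}^{s_1}\!\!\int_{s_3}^{s_2}(\mu_1-\mu_2)^{-1/2}\prod_{i=1}^3\prod_{j=1}^2|s_i-\mu_j|^{-1/2}\,d\mu_2\,d\mu_1=C\,\Delta(s)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The integral converges, since $\mu_1-\mu_2\ge(\mu_1-s_2)^{1/2}(s_2-\mu_2)^{1/2}$. Any other decreasing triple is the image of $s$ under a M\"obius transformation $\varphi$ which is increasing and without pole on $[s_3,s_1]$. On this interval,
\[
|\varphi(u)-\varphi(v)|=|u-v|\sqrt{\varphi'(u)\varphi'(v)} .
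\]
Substitute $\varphi(\mu_j)$ for $\mu_j$ in $I(\varphi(s))$. Each $\mu_j$ occurs in four factors. Together they produce $\varphi'(\mu_j)^{-1}$, which cancels the Jacobian. Each $s_i$ occurs in two factors, so $I(\varphi(s))=I(s)\prod_i\varphi'(s_i)^{-1/2}$. Since $\Delta(\varphi(s))=\Delta(s)\prod_i\varphi'(s_i)$, the product $I\Delta^{1/2}$ is constant.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.four}]
Let $(1,e_1,e_2,e_3)$ be the usual basis of $\bH$. To a real $3\times3$ matrix $B$, associate the symmetric operator
\[
T_B:\bH\to\bH,\qquad T_B(\xi)=-\sum_{i,j}B_{ij}\,e_i\,\xi\,e_j .
\]
Writing $T_B$ in this basis, one finds $M=\frac12(g\,\Id+T_B)$ with
\[
B=\begin{pmatrix}w_1/\sqrt2&-w_2/\sqrt2&y_1\\ w_2/\sqrt2&w_1/\sqrt2&y_2\\ x&0&y_3\end{pmatrix}.
\]
Write $B=O_1\diag(a,b,c)O_2$, with $O_1,O_2\in SO(3)$ and $a\ge b\ge|c|$. Every rotation of the pure quaternions is a conjugation by a unit quaternion. Hence $T_B$ is conjugate to $T_{\diag(a,b,c)}$ by an isometry $\xi\mapsto p\,\xi\,p'$. The latter operator is diagonal, and the eigenvalues of $M$ are
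\begin{equation}\label{eq.abc}
\lambda=\tfrac12\,(g+a+b+c,\ g+a-b-c,\ g-a+b-c,\ g-a-b+c).
\end{equation}
This formula defines an isometry from $\bR\times\{a>b>|c|\}$ onto the Weyl chamber. Moreover $\Delta(\lambda)=\Delta(s)$, where $s=(a^2,b^2,c^2)$ is the spectrum of $BB^t$.

We now compute the law of $s$. The first two columns of $B$ are orthogonal, with squared lengths $\mu_1=\mu_2+x^2$ and $\mu_2=(w_1^2+w_2^2)/2$. The pair $(\mu_1,\mu_2)$ has density
\begin{equation}\label{eq.mu}
C(\mu_1-\mu_2)^{-1/2}e^{-(\mu_1+\mu_2)/2},\qquad\mu_1>\mu_2>0 .
\end{equation}
Set $\mu_3=0$. In a direct orthonormal basis adapted to these two columns, $BB^t$ becomes $\diag(\mu_1,\mu_2,\mu_3)+zz^t$, where $z$ is a standard Gaussian vector of $\bR^3$, independent of $\mu$. Also $\det B=\sqrt{\mu_1\mu_2}\,z_3$.

The spectrum of such a rank one perturbation is given by the classical computation of Dixon and Anderson (see \cite{FR}), which we recall. The identity
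\[
\frac{\prod_i(X-s_i)}{\prod_j(X-\mu_j)}=1-\sum_j\frac{z_j^2}{X-\mu_j}
\]
defines a bijection between $(z_j^2)\in(0,\infty)^3$ and the triples with $s_1>\mu_1>s_2>\mu_2>s_3>0$. It gives $\sum z_j^2=\sum s_i-\sum\mu_j$ and
\[
z_j^2=\frac{\prod_i|s_i-\mu_j|}{\prod_{l\ne j}|\mu_l-\mu_j|}.
\]
By Cauchy's determinant formula, the Jacobian of $s\mapsto(z_j^2)$ is $\Delta(s)/\Delta(\mu)$. The conditional density of $s$ given $\mu$ is therefore
\[
C\,\Delta(s)\prod_{i,j=1}^3|s_i-\mu_j|^{-1/2}\,e^{-(\sum s_i-\sum\mu_j)/2}.
\]
Multiply by \eqref{eq.mu} and integrate in $(\mu_1,\mu_2)$. By Lemma~\ref{lem.mobius}, $s$ has density
\[
C\,\Delta(s)^{1/2}(s_1s_2s_3)^{-1/2}e^{-\sum s_i/2}.
\]
The sign of $c$ is that of $z_3$, so it is uniform and independent of $s$. Hence $(a,b,c)$ has density $C\Delta(s)^{1/2}e^{-(a^2+b^2+c^2)/2}$ on $\{a>b>|c|\}$, and \eqref{eq.abc} concludes the proof.
\end{proof}

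\section{A lower bound for the exponent}\label{sec.lower}

A small exponent forces two eigenvalues to have a contact of high order. The law of the other eigenvalues limits this order.

\begin{proposition}\label{prop.lower}
If an $(n,\beta)$-model exists, then $\beta\ge1/(2n-3)$.
\end{proposition}

\begin{proof}
The case $n=2$ follows from Lemma~\ref{lem.support}, so let $n\ge3$. Set $\ell=2n-3$ and suppose that $\ell\beta<1$. Let $e=(1,1,0,\dots,0)\in\bR^n$. For $0<\varepsilon\le\delta\le1/4$, let
\[
E(\delta,\varepsilon)=\big\{x\in V:\ \max_i|\lambda_i(x)-e_i|\le\delta,\ \lambda_1(x)-\lambda_2(x)\le\varepsilon\big\}.
\]
By Lemma~\ref{lem.support}, up to factors bounded above and below,
\begin{equation}\label{eq.volume}
{\rm vol}\,E(\delta,\varepsilon)\asymp\varepsilon^{1+\beta}\,\delta^{\,n-1+\beta(n-2)(n-3)/2}=\varepsilon^{1+\beta}\,\delta^{\,d-1-\ell\beta}.
\end{equation}
As $\delta\to0$, the non-empty compact sets $E(\delta,\delta)$ decrease to $K=\{x\in V:\lambda(x)=e\}$.

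Near $K$, the spectral projection $\Pi(x)$ on the eigenvalues larger than $1/2$ is analytic in $x$. So is the function
\[
Q(x)=(\lambda_1(x)-\lambda_2(x))^2=2\,t\big(x^2\Pi(x)\big)-t\big(x\Pi(x)\big)^2 .
\]
It is non-negative and vanishes on $K$. Fix $x_0\in K$, and recall that $|\lambda_i(x)-e_i|\le\|x-x_0\|\le|x-x_0|$.

Suppose first that the Hessian of $Q$ at $x_0$ is zero. Since $Q\ge0$, we then have $Q(x)=O(|x-x_0|^4)$. For small $\delta$, the ball with center $x_0$ and radius $\delta$ is contained in $E(\delta,C\delta^2)$. Now \eqref{eq.volume} gives $\delta^d\le C\delta^{\,d+1+2\beta-\ell\beta}$, which is impossible since $\ell\beta<1$.

The Hessian is thus non-zero. By the Morse lemma with parameters, there are smooth coordinates $(z,u)\in\bR\times\bR^{d-1}$, centered at $x_0$, in which
\[
Q=z^2+h(u),\qquad h\ge0,\quad h(0)=0 .
\]
Suppose that $h(u)=O(|u|^{2\ell+1})$, and take $\varepsilon=\delta^{\ell+1/2}$. For a small constant $c$, the set $\{|z|\le c\varepsilon,\ |u|\le c\delta\}$ is contained in $E(\delta,\varepsilon)$. Then \eqref{eq.volume} gives $\varepsilon\delta^{d-1}\le C\varepsilon\delta^{d-1}\delta^{\beta/2}$, which is again impossible for small $\delta$.

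Therefore some directional derivative of $h$, of order $j$ with $1\le j\le2\ell$, is bounded away from $0$ near the origin. We use the sublevel set estimate (see \cite{CCW}): if $|f^{(j)}|\ge1$ on an interval, the subset where $|f|\le\eta$ has length at most $C_j\eta^{1/j}$. By Fubini's theorem, $x_0$ has a neighborhood in which $\{Q\le\varepsilon^2\}$ has volume $O(\varepsilon^{1+2/j})$, hence $O(\varepsilon^{1+1/\ell})$.

Finitely many of these neighborhoods cover $K$, and they also cover $E(\delta,\delta)$ for some fixed $\delta$. Letting $\varepsilon\to0$ in \eqref{eq.volume} yields $\beta\ge1/\ell$, a contradiction.
\end{proof}

For $n\ge4$ one has $2/(n(n-1))<1/(2n-3)$, so the smallest exponent allowed by Lemma~\ref{lem.support} has no model. With Remark~\ref{rmk.integer} for $n=2$ and Proposition~\ref{prop.three} for $n=3$, this proves point 3 of Theorem~\ref{thm.main}.

\section{The Laplace operator on the support of a model}\label{sec.laplace}

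Let $M$ be an $(n,\beta)$-model. From now on $(A_a)_{1\le a\le d}$ is an orthonormal basis of $V$, and $\pi$ is the orthogonal projection from the space of all $N\times N$ matrices onto $V$. We set
\[
S=\E M^2=\sum_aA_a^2 .
\]
Since $\Id\in V$ and $t(S)=d=n\sigma$,
\begin{equation}\label{eq.S}
|S-\sigma\Id|^2=|S|^2-n\sigma^2,\qquad|\pi S-\sigma\Id|^2=|\pi S|^2-n\sigma^2 .
\end{equation}

\begin{lemma}\label{lem.moments}
One has
\[
\E\,t(M^4)=2n\sigma^2+\Big(1-\frac\beta2\Big)n\sigma+\frac{\beta n}2,\qquad \E\big[t(M^3)^2\big]=6n\sigma^2+3\,\E\,t(M^4).
\]
\end{lemma}

\begin{proof}
Let $p_j=\sum_i\lambda_i^j$ and $\LL_\beta=\sum_i\partial_i^2+\beta\sum_{i\ne j}(\lambda_i-\lambda_j)^{-1}\partial_i$. For a symmetric polynomial $f$, integration by parts under $\nu_{n,\beta}$ gives
\[
j\,\E(fp_j)=\E(f\,\LL_\beta p_j)+\E(\nabla f\cdot\nabla p_j).
\]
One computes
\[
\LL_\beta p_1=0,\qquad\LL_\beta p_3=6\sigma p_1,\qquad\LL_\beta p_4=(12-6\beta+4\beta n)p_2+2\beta p_1^2 .
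\]
Since $\E p_2=d$ and $\E p_1^2=n$, the choice $(f,j)=(1,4)$ gives the first formula. The choice $(p_3,1)$ gives $\E(p_1p_3)=3d$, and then $(p_3,3)$ gives the second formula.
\end{proof}

Let $\LL$ be the Laplace operator of $V$. As in \cite{BZ}, we say that $\LL$ has a smooth image through the characteristic polynomial if $\LL(a_i)$ and $\nabla a_i\cdot\nabla a_j$ are smooth functions of the coefficients $(a_i)$ of this polynomial. We require this on the whole of $V$, including the origin.

\begin{proposition}\label{prop.laplace}
Every model satisfies
\begin{equation}\label{eq.defect}
\E\,|M^2-\pi(M^2)|^2=2\,|\pi S-\sigma\Id|^2 .
\end{equation}
If $\beta\notin\bN$, both sides are positive. In that case $\E M^2$ is not a multiple of $\Id$, and $\LL$ has no smooth image through the characteristic polynomial.
\end{proposition}

\begin{proof}
The function $f(x)=t(x^3)$ on $V$ satisfies $\nabla f=3\pi(x^2)$ and $\LL f=6\langle\pi S,x\rangle$. Gaussian integration by parts gives
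\[
3\,\E f^2=\E(f\,\LL f)+\E|\nabla f|^2=18\,|\pi S|^2+9\,\E|\pi(M^2)|^2 .
\]
Comparing with Lemma~\ref{lem.moments} and using \eqref{eq.S}, we obtain \eqref{eq.defect}.

Suppose that both sides vanish. Then $V$ is stable under squaring, so it is a Euclidean Jordan algebra. Its rank is $n$, the number of distinct eigenvalues of a generic element. If $V$ were not simple, $M$ would be block diagonal with two independent blocks, and $V$ would contain the identity of each block. The difference between the largest eigenvalues of the two blocks would be the sum of a non-degenerate Gaussian variable and an independent variable, so it would have a positive continuous density. This contradicts the estimate $\nu_{n,\beta}\big(\min_i(\lambda_i-\lambda_{i+1})\le\varepsilon\big)=O(\varepsilon^{1+\beta})$. So $V$ is simple. A simple Euclidean Jordan algebra of rank $n$ has dimension $n+a\,n(n-1)/2$, where $a$ is the common dimension of its off-diagonal Peirce spaces \cite[Chapter IV]{FK}. Hence $\beta=a\in\bN$.

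Thus, for $\beta\notin\bN$, $\pi S$ is not a multiple of $\Id$, and neither is $S$. If $\LL$ had a smooth image, then $\LL f=6\langle\pi S,x\rangle$ would be a smooth function of the $a_i$, because $f$ is a polynomial in them. The $a_i$ are homogeneous polynomials in $x$, and only the trace has degree $1$. Differentiating at $x=0$ would show that $\pi S$ is a multiple of $\Id$.
\end{proof}

\section{Large matrices with fixed multiplicity}\label{sec.bounded}

In the Clifford ensembles of \cite{BZ}, the exponent is determined by the algebra of matrices which commute with the ensemble. A general model may commute with nothing but the scalars. We show that, when $n\to\infty$ with $m$ fixed, Lemma~\ref{lem.moments} forces the existence of an approximate commutant of dimension $m^2/\beta$.

The operator $\Phi$ used below is, up to normalization, the self-energy operator of the matrix Dyson equation \cite{AEK}. The third step of the proof is an asymptotic form of a classical fact: the fixed points of a unital, trace preserving, completely positive map on matrices form the commutant of its Kraus operators (see \cite{Kribs}).

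\begin{proposition}\label{prop.bounded}
Fix $\beta>0$ and $m\in\bN$. If $(n,\beta)$-models with multiplicity $m$ exist for infinitely many $n$, then $4/\beta$ and $m/\beta$ are integers.
\end{proposition}

\begin{proof}
Choose a model for each of these $n$. All limits are taken along a fixed free ultrafilter on this set of integers, and constants do not depend on $n$. Set $D=m^2/\beta$, and note that $\sigma/n\to\beta/2$.

On $N\times N$ matrices, we use the normalized product $(X,Y)=N^{-1}\tr(X^tY)$, with norm $\|X\|_2=|X|/\sqrt n$. For linear maps on matrices, $\Tr$ is the trace and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. Consider the symmetric map
\[
\Phi(X)=\frac1\sigma\sum_aA_aXA_a .
\]
In the basis of elementary matrices,
\begin{equation}\label{eq.entries}
\Phi_{ij,kl}=\frac1\sigma\sum_a(A_a)_{ik}(A_a)_{jl}=\frac m\sigma\,\pi_{ik,jl}.
\end{equation}

\medskip\noindent\emph{Step 1: four estimates.} We claim that
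\begin{equation}\label{eq.estimates}
\Tr\Phi^2\to2D,\quad\|\Phi(\Id)-\Id\|_2\to0,\quad\Tr\Phi^3\to D,\quad\|\Phi(X)\|\le C\|X\|_2 .
\end{equation}
By \eqref{eq.entries}, $\Tr\Phi^2=m^2d/\sigma^2$, which gives the first one.

By Wick's formula, $\E\,t(M^4)=2|S|^2+\sigma\Tr(\Phi\pi)$. Here $\sigma|\Tr(\Phi\pi)|\le\sigma\|\Phi\|_\HS\sqrt d=O(n^2)$. Lemma~\ref{lem.moments} and \eqref{eq.S} then give $|S-\sigma\Id|^2=O(n^2)$, that is, $\|\Phi(\Id)-\Id\|_2^2=O(1/n)$. They also give $|\pi S|^2=n\sigma^2+O(n^2)$.

The tensor $T_{abc}=t(A_aA_bA_c)$ is symmetric, and Wick's formula gives
\[
\E\big[t(M^3)^2\big]=6\sum T_{abc}^2+9|\pi S|^2 .
\]
By Lemma~\ref{lem.moments}, the left-hand side is $12n\sigma^2+O(n^2)$. Hence $\sum T_{abc}^2=n\sigma^2/2+O(n^2)$, and $\Tr\Phi^3=m^2\sigma^{-3}\sum T_{abc}^2\to D$.

For unit vectors $u,v\in\bR^N$, Lemma~\ref{lem.support} gives
\[
\sum_a(u^tA_av)^2=\sup_{x\in V,\ |x|=1}(u^txv)^2\le1 .
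\]
By the Cauchy--Schwarz inequality, $\|\Phi(uv^t)\|\le1/\sigma$. The singular values of $X$ have sum at most $N\|X\|_2$, so $\|\Phi(X)\|\le(N/\sigma)\|X\|_2$. This proves \eqref{eq.estimates}.

Call a sequence $X=(X_n)$ of matrices bounded if $\sup_n\|X_n\|<\infty$. For such a sequence, expanding the squares and using the second estimate in \eqref{eq.estimates}, we get
\begin{equation}\label{eq.energy}
\cE(X):=\lim\frac1\sigma\sum_a\|A_aX-XA_a\|_2^2=2\lim\,(X,X-\Phi X).
\end{equation}

\medskip\noindent\emph{Step 2: the spectrum of $\Phi$.} Let $\varphi_1,\varphi_2,\dots$ be the eigenvalues of $\Phi$, by decreasing modulus. Let $U_1,U_2,\dots$ be corresponding eigenvectors, orthonormal for $(\cdot,\cdot)$, and set $\kappa_r=\lim\varphi_r$. Since $\sum\varphi_r^2$ is bounded, $\sum_{r>R}|\varphi_r|^3\le CR^{-1/2}$. Therefore
\[
\sum_r\kappa_r^3=D .
\]
If $\kappa_r\ne0$, the last estimate in \eqref{eq.estimates} shows that $U_r$ is bounded. Then \eqref{eq.energy} shows that $\kappa_r\le1$.

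For a linear map $\Theta$ on matrices, define $\Theta'$ by $\Theta'_{ij,kl}=\Theta_{il,kj}$. This operation preserves the Hilbert--Schmidt product, and $\Phi'=\Phi$ by \eqref{eq.entries}. Let $P_r$ be the orthogonal projection on $U_r$. Its entries are $(P_r)_{ij,kl}=N^{-1}(U_r)_{ij}(U_r)_{kl}$, so that $P_r'(X)=N^{-1}U_rX^tU_r$. Each of the families $(P_r)$ and $(P_r')$ is orthonormal, and
\[
\langle\Phi,P_r\rangle_\HS=\langle\Phi,P_r'\rangle_\HS=\varphi_r .
\]
If $\kappa_r\kappa_s\ne0$, then $\langle P_r',P_s\rangle_\HS=(U_s,P'_rU_s)=O(1/N)$. So, for any finite set $J$ of indices with $\kappa_r\ne0$,
\begin{equation}\label{eq.bessel}
\lim\Big\|\Phi-\sum_{r\in J}\kappa_r(P_r+P_r')\Big\|_\HS^2=2D-2\sum_{r\in J}\kappa_r^2 .
\end{equation}
Thus $\sum\kappa_r^2\le D=\sum\kappa_r^3$. Since $\kappa_r\le1$, every $\kappa_r$ equals $0$ or $1$. Hence $D$ is an integer, $\kappa_r=1$ for $r\le D$, and $\kappa_r=0$ for $r>D$.

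For $J=\{1,\dots,D\}$ the limit \eqref{eq.bessel} is $0$. By \eqref{eq.entries}, this means that
\begin{equation}\label{eq.pi}
\pi(Y)=c_n\sum_{r=1}^DU_r(Y+Y^t)U_r^t+\Psi(Y),
\end{equation}
where $c_n=\sigma/(mN)\to1/(2D)$ and $\|\Psi\|_\HS/N\to0$.

\medskip\noindent\emph{Step 3: the approximate commutant.} Consider the algebra of bounded sequences, modulo the ideal of those with $\lim\|X\|_2=0$. It carries the scalar product $(x,y)=\lim(X,Y)$, which satisfies $(zx,y)=(x,z^ty)$. The classes $u_1,\dots,u_D$ of $U_1,\dots,U_D$ are orthonormal. Let $\cA$ be their span.

By Step 2 and \eqref{eq.energy}, if $x$ is the class of $X$,
\[
\cE(X)=2\Big((x,x)-\sum_{r\le D}(x,u_r)^2\Big).
\]
So $x\in\cA$ if and only if $\cE(X)=0$. Now $\cE(\Id)=0$, $\cE(X^t)=\cE(X)$, and the Leibniz rule for commutators gives
\[
\cE(XY)^{1/2}\le\sup_n\|X_n\|\;\cE(Y)^{1/2}+\sup_n\|Y_n\|\;\cE(X)^{1/2}.
\]
Hence $\cA$ is a unital real algebra of dimension $D$, stable under transposition.

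The orthogonal complement of a left ideal of $\cA$ is a left ideal, so $\cA$ is semisimple. By the theorems of Wedderburn and Frobenius, $\cA$ is a direct sum of algebras of $k_j\times k_j$ matrices over $\bR$, $\bC$ or $\bH$. Let $\beta_j\in\{1,2,4\}$ be the dimension of the $j$-th of these fields. The minimal left ideals of the $j$-th summand have dimension $m_j=\beta_jk_j$, and
\begin{equation}\label{eq.wedderburn}
\frac{m^2}\beta=D=\sum_j\frac{m_j^2}{\beta_j}.
\end{equation}

\medskip\noindent\emph{Step 4: $m$ divides $m_j$.} Take a left ideal of dimension $m_j$. The orthogonal projection of $\cA$ onto it commutes with left multiplications, so it is right multiplication by some $f\in\cA$. Its matrix $G_{rs}=(u_rf,u_sf)$ is an orthogonal projection of rank $m_j$. Let $F$ be a bounded sequence which represents $f$.

Let $v,w$ be independent centered Gaussian vectors of $\bR^N$, with covariance $N^{-1}\Id$, and let $Y=Fvw^tF^t$. The entries of $vw^t$ are centered and uncorrelated, with variance $N^{-2}$. Therefore
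\[
\E\|\Psi(Y)\|^2\le\E\tr\big(\Psi(Y)^t\Psi(Y)\big)\le N^{-2}\|F\|^4\|\Psi\|_\HS^2\to0 .
\]
Let $W_v$ be the $N\times D$ matrix with columns $U_rFv$, and define $W_w$ in the same way. By \eqref{eq.pi},
\[
\big\|\pi(Y)-c_n(W_vW_w^t+W_wW_v^t)\big\|\to0\quad\text{in probability}.
\]
The entries of $W_v^tW_v$, $W_w^tW_w$ and $W_v^tW_w$ have variance $O(1/N)$. These three matrices thus converge in probability to $G$, $G$ and $0$.

Write $W=(W_v\ W_w)$ and $\Omega=\left(\begin{smallmatrix}0&\Id\\ \Id&0\end{smallmatrix}\right)$. The non-zero eigenvalues of $W_vW_w^t+W_wW_v^t=W\Omega W^t$ are those of
\[
(W^tW)^{1/2}\,\Omega\,(W^tW)^{1/2}\longrightarrow\begin{pmatrix}0&G\\G&0\end{pmatrix}.
\]
The limit has the eigenvalues $1$ and $-1$, each with multiplicity $m_j$, and its other eigenvalues are $0$. So, with probability tending to $1$, the matrix $\pi(Y)$ has exactly $m_j$ eigenvalues larger than $1/(4D)$, counted with multiplicity. Since $\pi(Y)\in V$, all its multiplicities are divisible by $m$. Hence $m$ divides $m_j$.

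Writing $m_j=r_jm$ with $r_j\in\bN$, we deduce from \eqref{eq.wedderburn} that
\[
\frac4\beta=\sum_j\frac4{\beta_j}\,r_j^2\in\bN,\qquad\frac m\beta=\sum_jk_jr_j\in\bN .\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm.main}. In particular, if $\beta>1$ is neither an integer nor $4/3$, then $(n,\beta)$-models with a given multiplicity exist for at most finitely many $n$.

The following table summarizes the situation for non-integer exponents. The third column gives the real multiplicity of the matrices constructed above.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}\hline
$n$&non-integer $\beta$ obtained&$m$&non-integer $\beta$ left undecided\\ \hline\hline
$2$&none&&none\\ \hline
$3$&all $k/3$ with $3\nmid k$&$2^{1+\lfloor k/2\rfloor}$&none\\ \hline
$4$&$1/2$&$1$&the other $k/6$ with $k\ge2$\\ \hline
$\ge5$&none&&$\frac{2k}{n(n-1)}\ge\frac1{2n-3}$\\ \hline
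\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem{AEK} O.~Ajanki, L.~Erd\H os and T.~Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields}, 173:293--373, 2019.

\bibitem{ABG} R.~Allez, J.-P.~Bouchaud and A.~Guionnet. Invariant beta ensembles and the Gauss--Wigner crossover. \emph{Phys. Rev. Lett.}, 109:094102, 2012.

\bibitem{BZ} D.~Bakry and M.~Zani. Random symmetric matrices on Clifford algebras. arXiv:1312.6291. See also: Dyson processes associated with associative algebras: the Clifford case. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116, pages 1--37. Springer, 2014.

\bibitem{CCW} A.~Carbery, M.~Christ and J.~Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.}, 12:981--1015, 1999.

\bibitem{Corr} Correlated $3\times3$ random-matrix models with exact consecutive-gap ratio distributions. Preprint, arXiv:2612.34898, 2026.

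\bibitem{DF} Vl.~S.~Dotsenko and V.~A.~Fateev. Conformal algebra and multipoint correlation functions in 2D statistical models. \emph{Nuclear Phys. B}, 240:312--348, 1984.

\bibitem{DE} I.~Dumitriu and A.~Edelman. Matrix models for beta ensembles. \emph{J. Math. Phys.}, 43:5830--5847, 2002.

\bibitem{Dyson} F.~J.~Dyson. The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics. \emph{J. Math. Phys.}, 3:1199--1215, 1962.

\bibitem{FK} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Oxford University Press, 1994.

\bibitem{ForDec} P.~J.~Forrester. A random matrix decimation procedure relating $\beta=2/(r+1)$ to $\beta=2(r+1)$. arXiv:0711.1914, 2007.

\bibitem{ForOct} P.~J.~Forrester. Octonions in random matrix theory. arXiv:1610.08081, 2016.

\bibitem{FR} P.~J.~Forrester and E.~M.~Rains. Interpretations of some parameter dependent generalizations of classical matrix ensembles. arXiv:math-ph/0211042, 2002.

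\bibitem{HP} D.~Holcomb and E.~Paquette. Tridiagonal models for Dyson Brownian motion. arXiv:1707.02700, 2017.

\bibitem{HIM} C.-P.~Huang, D.~Inauen and G.~Menon. Motion by mean curvature and Dyson Brownian motion. arXiv:2210.11347, 2022.

\bibitem{Kribs} D.~W.~Kribs. Quantum channels, wavelets, dilations and representations of $\mathcal O_n$. \emph{Proc. Edinb. Math. Soc.}, 46:421--433, 2003.

\bibitem{Li} S.~Li. Dyson processes on the octonion algebra. arXiv:1504.00403, 2015.

\bibitem{VM} P.~Vivo and S.~N.~Majumdar. On invariant $2\times2$ $\beta$-ensembles of random matrices. arXiv:0706.2476, 2007.

\end{thebibliography}

\end{document}
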